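# Limits on Estimating the Optimal Transport Pitch from a Finite Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pitch of an inharmonic signal may be defined as that of the harmonic spectrum closest to it in the optimal mass transport sense. In this work, we determine how accurately this pitch can be inferred from a finite window, without assuming a finite number of sinusoids. For an arbitrary spectrum, we bound the uncertainty left by $N$ covariances in terms of the Capon spectrum *between* the harmonics. The lower bound requires only a pitch interior to the search interval. The upper bound assumes quadratic growth of the transport cost. The two differ by curvature constants and by one period of window length each way.

We then consider Gaussian signals whose power is spread comparably over a large number $K$ of bands, each lying within a small fraction $\delta$ of a nominal pitch from one of its harmonics. For $J$ noisy frames containing $n\ge1$ whole periods, the minimax relative error is, for fixed $\delta$,
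$$K^{-1}\left\{n^{-1/2}\tan^{2n+1}(\pi\delta/2)+(JK)^{-1/2}\right\},$$
up to constants in the first term and a logarithm in the second. This assumes bounded oversampling and noise power, a window bounded away from a whole number of periods, and $J$ and the signal-to-noise ratio below an exponential in $K$. In contrast, harmonic summation retains an error of third order in $\delta$.

## I. Introduction

Voiced speech, vibrating strings, and rotating machines produce signals whose power lies near the multiples of a common frequency. As such signals are not periodic, their pitch has to be defined before it can be estimated. Elvander and Jakobsson [1] proposed three definitions. One of them projects the spectrum onto the harmonic spectra using optimal mass transport (OMT), and depends neither on the window nor on a probabilistic model for the deviations.

The estimator analyzed in [1] first resolves a known number of sinusoids, one per harmonic, and its variance is derived for long windows. In practice, partials are often split or broadened, and windows contain only a few periods. Björkman and Elvander [2] have since estimated pitch by solving an inverse OMT problem directly from a finite set of covariances. This raises a basic question: how much of the pitch does a finite window determine?

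For exactly periodic signals of unknown shape, the theory of period estimation goes back to Golubev [3]. For general spectra, Karlsson and Georgiou [4] studied the size of the set of spectra consistent with given covariances, and Slipantschuk *et al.* [5] recently gave sharp Wasserstein bounds on the circle. Such results concern the spectrum as a whole, whose worst-case Wasserstein uncertainty decays only as the reciprocal of the window length. To our knowledge, no matching bounds are available for the OMT pitch.

Firstly, we answer the question for each individual spectrum (Prop. 2). The relevant quantity is a weighted sum of Capon powers at the midpoints between harmonics, and the upper bound applies to every spectral estimate that matches the covariances. The classical Chebyshev–Markov–Stieltjes theory [6] treats one such point at a time. We show that, at the price of one period, the extremal situation can be realized at all of them at once, within a factor of two.

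Secondly, we find the minimax error over almost harmonic spectra with arbitrary line shapes (Props. 3 and 4). Each additional whole period gains two orders in the inharmonicity, whereas a fraction of a period gains at most a constant. Lastly, we show that harmonic summation [7] does not share this behavior (Prop. 5).

Several tools are borrowed. One-sided approximation of the sawtooth follows Markov's method [6] (see also [8]), and inequalities related to our sum over midpoints appear in [9]. The geometric rate in Lemma 3 is familiar from Fourier extension [10]. Lower bounds by moment matching are a standard device [11].

## II. Almost harmonic spectra

By a spectrum we mean a finite non-negative measure $\Phi$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its covariances and covariance matrix are
$$r_\Phi(t)=\int e^{i\nu t}d\Phi(\nu),\qquad R_N(\Phi)=\int a(\nu)a(\nu)^Hd\Phi(\nu),$$
where $a(\nu)=[1\ e^{i\nu}\ \cdots\ e^{i(N-1)\nu}]^T$. Fix a harmonic order $L\ge2$ and a compact search interval $I\subset(0,2\pi/L]$.

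**Definition 1 (OMT pitch [1]).** A pitch of $\Phi$ is a minimizer over $I$ of
$$q_\Phi(\omega)=\int\min_{1\le\ell\le L}|\nu-\ell\omega|_{\mathbb T}^2\,d\Phi(\nu).$$

Here, $|\cdot|_{\mathbb T}$ is distance on the circle, which agrees with the distance used in [1] when the spectrum and the harmonics lie in $[0,\pi]$. Thus, $q_\Phi(\omega)$ is the least cost of transporting $\Phi$ to a harmonic spectrum with fundamental $\omega$.

Section III allows any spectrum. Section IV uses the following class, in which $A\ge4$, $4K\le T_{\max}\le AK$, and $\omega_{\min}=2\pi/T_{\max}$.

**Definition 2 (Almost harmonic spectra).** For $0<\delta\le1/4$, the class $\mathcal A$ consists of the spectra $\Phi$ that, for some nominal pitch $\omega_*\in[\omega_{\min},\frac32\omega_{\min}]$, are carried by the bands
$$B_k=[(k-\delta)\omega_*,(k+\delta)\omega_*],\qquad k=1,\dots,K,$$
and satisfy $1\le K\Phi(B_k)\le A$ for all $k$.

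The nominal pitch is unknown, and the distribution of power within each band is arbitrary. For this class, we take $L=K$ and $I=[0.9\,\omega_{\min},1.6\,\omega_{\min}]$. By Lemma 2 in the appendix, for small $\delta$ the pitch is unique and equals
$$\omega_0(\Phi)=\frac{\int k\nu\,d\Phi}{\int k^2\,d\Phi},\tag{1}$$
where $k=k(\nu)$ is the index of the band containing $\nu$. With one line per band, this is the quantity estimated in [1, Prop. 6].

## III. Pitch uncertainty and the Capon spectrum

A filter with $N$ taps is a function $g(\nu)=\sum_{t=0}^{N-1}g_te^{i\nu t}$. The Capon spectrum [12], or Christoffel function, of $\Phi$ is
$$\lambda_N(m)=\inf\Big\{\int|g|^2d\Phi:\ g\text{ has $N$ taps},\ g(m)=1\Big\}.$$
It is non-increasing in $N$, and equals $1/(a(m)^HR_N^{-1}a(m))$ when $R_N$ is invertible. It is also the largest power that a spectrum with the same $R_N$ can place at the single frequency $m$ [13]. The following proposition treats many frequencies simultaneously.

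**Proposition 1.** *Let $\Phi$ be a spectrum, let $m_1,\dots,m_L\in\mathbb T$ be distinct, and let $1\le M<N$ be integers.*

*(i) Let $h$ be a real function whose second derivative equals one and the same constant away from the $m_\ell$. Let $d_\ell$ and $d_\ell'$ be the jumps of $h$ and $h'$ at $m_\ell$, and let $h(m_\ell)$ lie between the one-sided limits. If $R_N(\Psi)=R_N(\Phi)$, then*
$$\Big|\int h\,d(\Psi-\Phi)\Big|\le\sum_\ell|d_\ell|\lambda_N(m_\ell)+\frac3M\sum_\ell|d_\ell'|\lambda_{N-M}(m_\ell).$$

*(ii) If the $m_\ell$ are at least $2\pi/M$ apart, there is a spectrum $\Psi$ with $R_N(\Psi)=R_N(\Phi)$ and*
$$\Psi(\{m_\ell\})\ge\tfrac12\lambda_{N+M}(m_\ell)\quad\text{for all }\ell.$$

*Proof.* See the appendix. ∎

To apply this to pitch, let $M=\lceil2\pi/\min I\rceil$, the longest candidate period. For $\omega\in I$, define the midpoints between neighboring harmonics, and their weights, by
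$$m_\ell=b_\ell=(\ell+\tfrac12)\omega,\qquad \ell<L,$$
$$m_L=\pi+\tfrac{L+1}2\omega,\qquad b_L=(L+1)\big(\pi-\tfrac{L-1}2\omega\big).$$
The point $m_L$ lies halfway around the circle from harmonic $L$ to harmonic $1$. Given a pitch $\omega_0$ of $\Phi$, let
$$U_N(\omega)=\sum_{\ell=1}^Lb_\ell\,\lambda_N(m_\ell),\qquad \bar U_N(s)=\sup_{\omega\in I,\ |\omega-\omega_0|\le s}U_N(\omega).$$

**Proposition 2 (Pitch uncertainty).** *Let $\Phi$ be any spectrum, let $\omega_0$ be a pitch of $\Phi$, and let $N>M$ and $s>0$.*

*(i) Suppose that $[\omega_0-3s,\omega_0+3s]\subset I$ and*
$$\bar U_{N+M}(s)>8L^2r_\Phi(0)\,s.\tag{2}$$
*Then some spectrum with the same $R_N$ as $\Phi$ has all its pitches at distance at least $s$ from $\omega_0$.*

*(ii) Suppose that $q_\Phi(\omega)-q_\Phi(\omega_0)\ge\kappa(\omega-\omega_0)^2$ on $I$. If some spectrum $\Psi$ with the same $R_N$ as $\Phi$ has a pitch at distance $s$ from $\omega_0$, then*
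$$\bar U_{N-M}(s)\ge\kappa s/4.\tag{3}$$

*(iii) If in (ii) one only has $\|R_N(\Psi)-R_N(\Phi)\|\le\eta$ in operator norm, then $\bar U_{N-M}(s)+5L\eta\ge\kappa s/4$, with the Capon spectrum computed after adding $2\eta$ to the diagonal of the covariance matrix.*

*Proof.* See the appendix. ∎

**Remark 1.** When $\kappa$ is comparable to $L^2r_\Phi(0)$, conditions (2) and (3) agree up to constants and the shift of the window. This is the case for $\Phi\in\mathcal A$ if the search is restricted to $|\omega-\omega_*|\le\omega_*/(8K)$, where $q_\Phi$ is a parabola with leading coefficient at least $K^2/3$.

**Remark 2.** Under (i), every estimator based on $R_N$ errs by at least $s/2$ on one of two spectra. For Gaussian signals, the same holds with probability at least $1/2$ for any number of independent frames of length $N$, as the two laws coincide. Part (ii) bounds the error obtained by applying Def. 1 to any covariance-matching spectrum, such as the maximum entropy spectrum. Part (iii) covers approximate matching, as used in [2].

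## IV. Minimax estimation from noisy frames

Fix $\varepsilon\in(0,1/2)$. Below, the positive constants $c$, $C$, $c_0$, and $\delta_0$ depend only on $A$ and $\varepsilon$. We assume throughout that $\delta\le\delta_0$ and $K\ge K_0(A,\varepsilon,\delta)$. For integers $n\ge1$, let
$$\rho=\tan(\pi\delta/2),\qquad E_n=\rho^{2n+1}/\sqrt n.$$

**Proposition 3 (Pitch from $n$ periods).**

*(i) Let $\Phi,\Psi\in\mathcal A$ and $e^{-c_0K}\le\zeta\le\delta^2$. If $|r_\Phi(t)-r_\Psi(t)|\le\zeta$ for all integers $0\le t\le(n+\varepsilon/2)T_{\max}$, then*
$$|\omega_0(\Phi)-\omega_0(\Psi)|\le C\frac{\omega_{\min}}K\big(E_n+\sqrt n\,\zeta\big).$$

*(ii) There are $\Phi_\pm\in\mathcal A$ whose covariances differ by at most $e^{-2c_0K}$ for $|t|\le(n+1-\varepsilon)T_{\max}$, and for which*
$$\omega_0(\Phi_+)-\omega_0(\Phi_-)\ge c\frac{\omega_{\min}}KE_n.$$

*Proof.* See the appendix. ∎

Suppose now that one observes $J$ independent frames of
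$$y_t=x_t+e_t,\qquad t=0,\dots,N-1.$$
Here, $x_t$ is a zero-mean, circularly symmetric, stationary Gaussian process with spectrum $\Phi\in\mathcal A$. The noise $e_t$ is independent of it, and is circularly symmetric, white, and Gaussian with known variance $\sigma^2$.

**Proposition 4 (Minimax error).** *Let $n+\varepsilon\le N/T_{\max}\le n+1-\varepsilon$, $\ 1\le J\le e^{c_0K}$, and $e^{-c_0K}\le\sigma^2\le A$. Then, with the infimum taken over all estimators,*
$$c\Big(E_n+\frac\delta{\sqrt{JK}}\Big)\le\frac K{\omega_{\min}}\inf_{\hat\omega}\sup_{\Phi\in\mathcal A}\mathbb E\,|\hat\omega-\omega_0(\Phi)|\le C\Big(E_n+\frac{\log(JK)}{\sqrt{JK}}\Big).$$
*The upper bound is attained by solving a number of linear programs whose count and size are polynomial in $JK$.*

*Proof.* See the appendix. ∎

**Remark 3.** The bounds agree up to constants whenever $E_n\ge\log(JK)/\sqrt{JK}$. In particular, for fixed $n$ and $\delta$ and large $K$, a single frame at a constant signal-to-noise ratio is as good, up to a constant, as exponentially many nearly noiseless frames. For fixed $\delta$, the normalized error $(JK)^{-1/2+o(1)}$ is attainable if and only if
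$$n\ge(1-o(1))\frac{\log(JK)}{4\log\cot(\pi\delta/2)}.$$

For comparison, consider harmonic summation, which is used in [1] as an approximation of the least squares pitch. Let $\omega_{\rm HS}$ maximize over $I$ its expected criterion,
$$\sum_{\ell=1}^K\mathbb E\Big|\sum_{t=0}^{N-1}y_te^{-i\ell\omega t}\Big|^2.$$

**Proposition 5 (Harmonic summation).** *Fix $\delta\le\delta_0$ and $1<P\le1/(2\delta)$, and let $K\to\infty$ with $N/T_{\max}\to P$. There are spectra in $\mathcal A$ for which*
$$\liminf\frac K{\omega_{\min}}|\omega_{\rm HS}-\omega_0(\Phi)|\ge cP^2\delta^3.$$

*Proof.* See the appendix. ∎

Thus, over this range, the lower bound for harmonic summation grows with the window, while $E_n$ decays geometrically.

## V. Examples

### A. Lines and noise floors

If $\Phi$ consists of $K$ lines, a filter with $K+1$ taps can cancel all of them. Then $\lambda_N$ vanishes away from the lines for $N>K$, in agreement with Carathéodory's uniqueness theorem.

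If instead $\Phi$ itself contains a white component of power $\beta$, then $\lambda_N\ge\beta/N$ everywhere. By Prop. 2(i), the uncertainty of an interior pitch then decays no faster than $1/N$. The geometric decay in Prop. 3 thus relies on the absence of such a floor between the bands.

### B. Split partials

Let $\alpha=2\pi\delta$, and describe a position within a band by $\theta=2\pi(\nu/\omega_*-k)$. Split a partial into lines at $\theta=\alpha$ and $\theta=-\alpha/2$, with powers in the ratio $1:2\cos(\alpha/2)$.

The mean of $\sin\theta$ is then zero, so this doublet and its mirror image have the same covariance at a lag of one period. Their mean offsets, however, are
$$\pm\,\alpha\frac{1-\cos(\alpha/2)}{1+2\cos(\alpha/2)}\approx\pm\frac{\alpha^3}{24}.$$
This is the mechanism behind Prop. 3(ii) for $n=1$.

## VI. Discussion

Although the OMT pitch is defined without reference to a window, the window limits how well it can be known. The limit is set by the power that the data cannot exclude from the boundaries between harmonics. When these boundaries lie in gaps of the spectrum, the pitch can be found very accurately without resolving the partials. The lower bounds do not conflict with the parametric variance in [1], as they use spectra with more than one line per harmonic.

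Some gaps remain. The constants in Section IV, including $\delta_0$ and $K_0$, are not made explicit. The stochastic terms in Prop. 4 differ by a logarithm and in their dependence on $\delta$. The transition at a whole number of periods is not resolved. Finally, the statistical lower bounds are for Gaussian signals, for which the covariances carry all the information.

## Appendix

We use two classical facts.

**(F1)** Every positive semidefinite $N\times N$ Toeplitz matrix is $R_N$ of some spectrum. If its rank is less than $N$, this spectrum consists of as many lines as the rank [14].

**(F2)** If $g$ has $M$ taps and the points $\nu_j\in\mathbb T$ are at least $d$ apart, then $\sum_j|g(\nu_j)|^2\le(M+2\pi/d)\sum_t|g_t|^2$ [15].

### A. Proof of Proposition 1

Let $\theta_m(\nu)=\nu-m-\pi$ on $(m,m+2\pi)$, extended periodically, with any value in $[-\pi,\pi]$ at $m$. By $\theta_m^2$ we mean the continuous function, equal to $\pi^2$ at $m$.

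**Lemma 1.** *Let $Q$ be a real trigonometric polynomial of degree $d\ge1$ with only real zeros, and $Q(m)\ne0$. There is a trigonometric polynomial $p$ of degree at most $d$ such that, for all real $\nu$,*
$$|\theta_m^2(\nu)-p(\nu)|\le|Q(\nu)|\int_{\mathbb R}\frac{2+|y|}{|Q(m+iy)|}\,dy.$$

*Proof.* Take $\nu\in(m,m+2\pi)$ with $Q(\nu)\neq0$, and integrate
$$\frac{(z-m-\pi)^2}{2Q(z)}\cot\frac{z-\nu}2$$
around the strip $m\le\operatorname{Re}z\le m+2\pi$. The horizontal sides contribute nothing in the limit, as $Q$ grows exponentially. The residue at $\nu$ is $\theta_m^2(\nu)/Q(\nu)$.

Write the sum of the residues at the zeros of $Q$ as $-p(\nu)/Q(\nu)$. As a function of $\nu$, this sum is periodic and bounded as $|\operatorname{Im}\nu|\to\infty$, and its poles are cancelled by the zeros of $Q$. Hence, $p$ is a trigonometric polynomial of degree at most $d$.

The numerators on the two vertical sides differ by $4\pi iy$, so
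$$\frac{\theta_m^2(\nu)-p(\nu)}{Q(\nu)}=\int_{\mathbb R}\frac{iy}{Q(m+iy)}\cot\frac{m+iy-\nu}2\,dy.$$
The cotangent has modulus at most $\coth(|y|/2)\le1+2/|y|$. The remaining $\nu$ follow by continuity. ∎

*Part (i).* Adding a small white component to both spectra and letting it vanish, we may assume that $R_N\succ0$. Fix $m$. The matrix $R_N-\lambda_N(m)a(m)a(m)^H$ is Toeplitz, positive semidefinite, and of rank $N-1$. By (F1), it is generated by lines $\nu_1,\dots,\nu_{N-1}$, none of which is at $m$ since $R_N$ has full rank. Therefore,
$$Q_N(\nu)=\prod_{j=1}^{N-1}\frac{\sin^2((\nu-\nu_j)/2)}{\sin^2((m-\nu_j)/2)}$$
has integral $\lambda_N(m)$ under both $\Phi$ and $\Psi$.

Let $p_\pm$ be the trigonometric polynomials of degree at most $N-1$ that match $\theta_m$ and its derivative at each $\nu_j$, with $p_\pm(m)=\pm\pi$. Then $p_+-p_-=2\pi Q_N$.

On $[m,m+2\pi]$, the function $p_+(\nu)-(\nu-m-\pi)$ is positive at the left end, vanishes at the right end, and has $N-1$ double zeros. A sign change would require one more interior zero, counting multiplicity. By Rolle's theorem, its derivative would then have $2N-1$ interior zeros. This is impossible, as the derivative is a trigonometric polynomial of degree at most $N-1$ with mean $-1$. Thus $\theta_m\le p_+$, and likewise $p_-\le\theta_m$, giving
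$$\Big|\int\theta_m\,d(\Psi-\Phi)\Big|\le2\pi\lambda_N(m).\tag{4}$$

Next, apply Lemma 1 to $Q(\nu)=Q_{N-M}(\nu)\cos^2(M(\nu-m)/2)$, which has degree $N-1$. As $|\sin(x+iy)|\ge|\sin x|$, we have $|Q(m+iy)|\ge\cosh^2(My/2)$. The integral in the lemma is then at most $8/M+8\log2/M^2\le14/M$. Since $0\le Q\le Q_{N-M}$ on $\mathbb T$,
$$\Big|\int\theta_m^2\,d(\Psi-\Phi)\Big|\le\frac{28}M\lambda_{N-M}(m).\tag{5}$$

Finally, with suitable values of $\theta_{m_\ell}(m_\ell)$, the function
$$h+\sum_\ell\frac{d_\ell}{2\pi}\theta_{m_\ell}+\sum_\ell\frac{d'_\ell}{4\pi}\theta_{m_\ell}^2$$
is periodic and continuously differentiable, with constant second derivative. It is therefore constant, and (i) follows from (4), (5), and $7/\pi<3$.

*Part (ii).* Let $G(\nu)=M^{-1}\sum_{t=0}^{M-1}e^{i\nu t}$. By (F2), $\sum_\ell|G(\nu-m_\ell)|^2\le2$ for all $\nu$. If $g$ has $N$ taps, then $g(\nu)G(\nu-m_\ell)$ has fewer than $N+M$ taps, so
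$$\lambda_{N+M}(m_\ell)|g(m_\ell)|^2\le\int|g(\nu)|^2|G(\nu-m_\ell)|^2d\Phi(\nu).$$
Summing over $\ell$ shows that the Toeplitz matrix
$$R_N(\Phi)-\tfrac12\sum_\ell\lambda_{N+M}(m_\ell)a(m_\ell)a(m_\ell)^H$$
is positive semidefinite. Represent it by a spectrum using (F1), and add back the subtracted lines. ∎

### B. Proof of Proposition 2

Let $h_\omega(\nu)=\ell(\nu-\ell\omega)$, where $\ell\omega$ is the harmonic nearest to $\nu$ and the difference is the signed offset on the circle. Away from the midpoints, the integrand of $q_\Phi$ has $\omega$-derivative $-2h_\omega(\nu)$.

The function $h_\omega$ is piecewise linear, with a jump of modulus $b_\ell$ at $m_\ell$. Its slope jumps by $1$ for $\ell<L$, and by $1-L$ for $\ell=L$. Since $L\omega\le2\pi$, the slope jumps have modulus at most $2b_\ell/\omega$, and the midpoints are at least $\omega\ge2\pi/M$ apart.

*Part (i).* Put $\bar\kappa=L^2r_\Phi(0)$. Choose $\omega$ with $|\omega-\omega_0|\le s$ and $u:=U_{N+M}(\omega)>8\bar\kappa s$. Let $\Psi$ be given by Prop. 1(ii) for the midpoints of $\omega$.

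The integrand of $q_\Psi$ is a minimum of parabolas with leading coefficients at most $L^2$. Hence, $q_\Psi(v)-\bar\kappa v^2$ is concave. At $v=\omega$, its derivative drops by at least $2\sum_\ell b_\ell\Psi(\{m_\ell\})\ge u$, so
$$q_\Psi(\omega+2s)+q_\Psi(\omega-2s)\le2q_\Psi(\omega)-2us+8\bar\kappa s^2.\tag{6}$$

Suppose that $\Psi$ had a pitch $\hat\omega$ with $|\hat\omega-\omega_0|<s$. At this interior minimum, concavity forces both one-sided derivatives of $q_\Psi$ to vanish. Thus, $q_\Psi(\omega)\le q_\Psi(\hat\omega)+4\bar\kappa s^2$. As $\omega\pm2s\in I$, the left side of (6) is at least $2q_\Psi(\hat\omega)$. This gives $u\le8\bar\kappa s$, a contradiction.

*Part (ii).* As $6/(M\omega)<1$, Prop. 1(i) gives
$$\Big|\int h_\omega\,d(\Psi-\Phi)\Big|\le2U_{N-M}(\omega).\tag{7}$$
The function $q_\Psi-q_\Phi$ is Lipschitz. For all but countably many $\omega$, neither spectrum has a line at a midpoint, and its derivative then has modulus at most $4U_{N-M}(\omega)$. If $\hat\omega$ is a pitch of $\Psi$ at distance $s$ from $\omega_0$, then
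$$\kappa s^2\le q_\Phi(\hat\omega)-q_\Phi(\omega_0)\le(q_\Psi-q_\Phi)(\omega_0)-(q_\Psi-q_\Phi)(\hat\omega)\le4s\bar U_{N-M}(s).$$

*Part (iii).* Let $\Psi'$ be $\Psi$ plus a white component of power $\eta$. By (F1), $R_N(\Psi')-R_N(\Phi)=R_N(\Xi)$ for a spectrum $\Xi$. This matrix has norm at most $2\eta$, so $\Xi$ has power at most $2\eta$.

Apply (7) to $\Psi'$ and $\Phi+\Xi$, whose Capon spectrum is at most the diagonally loaded one. Since $|h_\omega|\le\pi L$, removing the two added components costs at most $3\pi L\eta\le10L\eta$. Then conclude as in (ii). ∎

### C. Proof of Proposition 3

All spectra in $\mathcal A$, and all candidate harmonics, lie in $[0,\pi]$.

**Lemma 2.** *If $\Psi\in\mathcal A$ has nominal pitch $\omega_1$, then for $\omega\in I$,*
$$\Big(\int\sin^2\frac{\pi\nu}\omega\,d\Psi\Big)^{1/2}\ge c\min\{1,K|\omega_1/\omega-1|\}-2\pi\delta.\tag{8}$$
*For $\delta\le\delta_0$, the pitch of $\Psi$ is unique and given by (1).*

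*Proof.* Let $v$ be the distance from $\omega_1/\omega\in[5/8,5/3]$ to the integers, so that $v\ge|\omega_1/\omega-1|/2$. Consider $K^{-1}\sum_{k=1}^K\sin^2(\pi kv)$. If $Kv\ge1$, summing the geometric series bounds it below by $1/2-1/(4Kv)\ge1/4$. If $Kv<1$, the terms with $k\le K/2$ bound it below by $cK^2v^2$.

On band $k$, $|\sin(\pi\nu/\omega)|\ge|\sin(\pi kv)|-2\pi\delta$. Scaling each band down to power $1/K$ and using Minkowski's inequality gives (8).

A pitch $\omega$ satisfies
$$(\omega/\pi)^2\int\sin^2(\pi\nu/\omega)\,d\Psi\le q_\Psi(\omega)\le q_\Psi(\omega_1)\le A\delta^2\omega_1^2.$$
By (8), $K|\omega_1/\omega-1|\le C\delta$ when $\delta_0$ is small. Then $\omega$ is interior to $I$, and in a neighborhood of it all of band $k$ is nearest to harmonic $k$. So $\omega$ minimizes the parabola $\int(\nu-k\omega)^2d\Psi$, which gives (1). ∎

For a reference period $T$, write $\theta=T\nu-2\pi k$ on band $k$, and let
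$$X=\int\nu\theta\,d\Psi,\qquad Y=\frac1T\int\theta^2d\Psi,\qquad Z=\int\nu^2d\Psi.$$
Substituting $2\pi k=T\nu-\theta$ into (1) yields
$$\omega_0(\Psi)=\frac{2\pi}T+\frac{2\pi}{T^2}\cdot\frac{X-Y}{Z+(Y-2X)/T}.\tag{9}$$
In what follows, $T\asymp K$, $Z\asymp1$, and $X,Y=O(1)$, so that $2\pi/T^2\asymp\omega_{\min}/K$. For large $K$, the last fraction in (9) has bounded partial derivatives in $X$, $Y$, and $Z$, and its $X$-derivative is at least $c$.

Let $\mathcal C_j$ be the Chebyshev polynomial of degree $j$, and put $w=\sin(\theta/2)/\sin\pi\delta$.

**Lemma 3.** *There are trigonometric polynomials $p_1,p_2$ of degree at most $n$, bounded by an absolute constant, such that for $|\theta|\le\pi/2$,*
$$\theta-p_1(\theta)=\Gamma(\theta)\,\mathcal C_{2n+1}(w),\qquad cE_n\le\Gamma(\theta)\le CE_n,$$
$$|\theta^2-p_2(\theta)|\le C\rho^{-1}E_n|\mathcal C_{2n}(w)|.$$

*Proof.* For $x\ge1$, $\mathcal C_j(x)$ lies between $\varphi(x)^j/2$ and $\varphi(x)^j$, where $\varphi(x)=x+\sqrt{x^2-1}$. Moreover, $\varphi(1/\sin\pi\delta)=1/\rho$, and $d\log\varphi/d\log x\in[1,2]$ for $x\ge\sqrt2$. With $u=\cosh(y/2)$, this gives
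$$\tfrac12\rho^{-j}u^j\le\mathcal C_j(u/\sin\pi\delta)\le\rho^{-j}u^{2j}.\tag{10}$$
We also use that $\int_0^\infty u^{-j}dy$ and $\int_0^\infty(2+y)u^{-j}dy$ are both of order $j^{-1/2}$ for $j\ge2$.

The quotient $\mathcal C_{2n+1}(w)/w$ is a polynomial $S$ of degree $n$ in $\cos\theta$. Define
$$p_1(\theta)=\sin\theta\int_0^\infty\frac{1-S(\cos\theta)/S(-\cosh y)}{\cosh y+\cos\theta}\,dy.$$
The integrand is a polynomial of degree $n-1$ in $\cos\theta$, so $p_1$ has degree at most $n$. For $|\theta|<\pi$, we have $\int_0^\infty(\cosh y+\cos\theta)^{-1}dy=\theta/\sin\theta$. The stated identity therefore holds with
$$\Gamma(\theta)=2\cos\frac\theta2\int_0^\infty\frac{u\,dy}{(\cosh y+\cos\theta)\,\mathcal C_{2n+1}(u/\sin\pi\delta)}.$$
For $|\theta|\le\pi/2$, we have $u^2\le\cosh y+\cos\theta\le2u^2$, and (10) gives $\Gamma\asymp E_n$.

To bound $p_1$, note that $|\mathcal C_{2n+1}(w)/w|$ is at most $2n+1$ on $[-1,1]$, increases with $|w|$ outside, and is at least $1+\binom{2n+1}2\ge2n+1$ at $w=\sqrt2$. Hence, $|S(\cos\theta)|\le S(-\cosh y)$, and $|p_1|\le2\pi$.

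For $p_2$, apply Lemma 1 with $m=-\pi$ and $Q=\mathcal C_{2n}(w)$, which has degree $n$ and $2n$ real zeros per period. By (10), the integral is at most $C\rho^{2n}/\sqrt n$. Since $|Q|\le\rho^{-2n}$ on the real line, $p_2$ is bounded. ∎

*Part (i).* We first pass to non-integer lags. For $j=0,1,2$, fix a smooth function supported in $(-1,\pi+1)$ and equal to $\nu^j$ on $[-\frac12,\pi+\frac12]$. Convolve it $D=\lfloor\varepsilon T_{\max}/8\rfloor$ times with the uniform density on $[-\frac1{2D},\frac1{2D}]$.

The result $F_j$ is supported in an interval shorter than $2\pi$. On $[0,\pi]$, it equals $\nu^j$, plus a constant at most $1$ if $j=2$. Its Fourier transform satisfies
$$|\hat F_j(x)|\le C(1+x^2)^{-1}\min\{1,(2D/|x|)^D\}.$$
For real $|\tau|\le nT_{\max}$, expand $F_j(\nu)e^{i\tau\nu}$ in a Fourier series. The coefficients have absolute sum at most $C$, and those with $|t|>(n+\varepsilon/2)T_{\max}$ contribute at most $C2^{-D}$. For small $c_0$, it follows that $|\int\nu^je^{i\tau\nu}d(\Psi-\Phi)|\le C\zeta$.

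Let $\omega_*$ be a nominal pitch of $\Phi$, and let $T=2\pi/\omega_*\le T_{\max}$. By Cauchy–Schwarz and Parseval, every trigonometric polynomial $p$ of degree at most $d$, with $1\le d\le n$, satisfies
$$\Big|\int\nu^jp(T\nu)\,d(\Psi-\Phi)\Big|\le C\sqrt d\,\|p\|_\infty\,\zeta,\qquad j=0,1,2.\tag{11}$$

Taking $d=1$ gives $\int\sin^2(T\nu/2)\,d\Psi\le C\delta^2$. By (8), a nominal pitch of $\Psi$ is within $C\delta\omega_*/K$ of $\omega_*$. Thus, on the supports of both spectra, $|\theta|\le C\delta\le\pi/2$ and $|w|\le C$.

For such $w$, both $|\mathcal C_{2n}(w)|$ and $|\mathcal C_{2n+1}(w)|$ are at most $C(2+\mathcal C_{2n}(w))$. On the support of $\Phi$, we have $|w|\le1$. Applying (11) to $\mathcal C_{2n}(w)$, whose sup norm is at most $\rho^{-2n}$, gives
$$E_n\int\big(2+\mathcal C_{2n}(w)\big)\,d(\Phi+\Psi)\le C(E_n+\zeta).$$

Now replace $\theta$ by $p_1$ in $X$, and $\theta^2$ by $p_2$ in $Y$. As $T\rho\ge1$ for $K\ge K_0$, Lemma 3 shows that this changes each by at most $C(E_n+\zeta)$. By (11), the values of $X$, $Y$, and $Z$ for the two spectra therefore differ by at most $C(E_n+\sqrt n\,\zeta)$. The claim follows from (9).

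*Part (ii).* By Lemma 3, $\theta-p_1$ alternates in sign, with modulus at least $cE_n$, at $2n+2$ points of $[-2\pi\delta,2\pi\delta]$. No real trigonometric polynomial of degree at most $n$ approximates $\theta$ there with uniform error below $cE_n$, since its difference from $p_1$ would have $2n+1$ zeros.

By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\mu$ on this interval, of total variation at most one, with
$$\int e^{ij\theta}d\mu=0\quad(|j|\le n),\qquad\int\theta\,d\mu\ge cE_n.$$
Its odd part has the same properties. We may therefore write $\mu=\mu_+-\mu_-$, with $\mu_\pm$ non-negative mirror images of mass at most one.

Let $b=\lceil1/\varepsilon\rceil$ and $D'=\lfloor K/(4b)\rfloor\ge3$. Let $W$ be the indicator of $[K/4,3K/4]$ convolved $D'$ times with the uniform density on $[-b/2,b/2]$. Then $0\le W\le1$, and $W$ is supported in $[K/8,7K/8]$. Its transform $\hat W(\xi)=\int W(x)e^{2\pi i\xi x}dx$ is bounded by $K(\pi b|\xi|)^{-D'}$, and vanishes to at least third order at the non-zero integers.

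Writing $x_k=k+\theta/2\pi$, define $\Phi_\pm$ by
$$\int f\,d\Phi_\pm=\frac1K\sum_{k=1}^K\Big(f(k\omega_{\min})+\int W(x_k)f(x_k\omega_{\min})\,d\mu_\pm(\theta)\Big).$$
Both spectra belong to $\mathcal A$. By Poisson summation,
$$r_{\Phi_+}(t)-r_{\Phi_-}(t)=\frac1K\sum_{|j|>n}\hat W(t/T_{\max}-j)\int e^{ij\theta}d\mu.$$
For $|t|\le(n+1-\varepsilon)T_{\max}$, this is at most $C\pi^{-D'}\le e^{-2c_0K}$ in modulus, if $c_0$ is small and $K$ large.

Poisson summation also gives $\sum_kx_k^jW(x_k)=\int x^jW(x)\,dx$ for $j=0,1,2$ and all $\theta$. With $T=T_{\max}$, the two spectra thus have the same $Y$ and $Z$, whereas
$$X_\pm=\pm\frac{K\omega_{\min}}8\int\theta\,d\mu.$$
Since $K\omega_{\min}\ge2\pi/A$, the claim follows from (9). ∎

### D. Proof of Proposition 4

*Upper bound.* Let $n'=\min\{n,\lceil\log(JK)\rceil\}$. As $\rho^2<1/e$, we have $E_{n'}\le E_n+1/(JK)$. With $N'=\lfloor\varepsilon T_{\max}/2\rfloor$, define
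$$\hat r(t)=\frac1{JN'}\sum_{j=1}^J\sum_{s=0}^{N'-1}y^{(j)}_{s+t}\overline{y^{(j)}_s}-\sigma^2\mathbf 1_{\{t=0\}},\qquad0\le t\le(n'+\varepsilon/2)T_{\max}.$$
This uses only observed samples and is unbiased for $r_\Phi(t)$.

If $g$ has $N'$ taps, applying (F2) to a maximizer of $|g|$ in each band gives
$$\int|g|^2d\Phi\le\frac AK(N'+2T_{\max})\sum_t|g_t|^2\le3A^2\sum_t|g_t|^2.$$
Hence, the $2JN'$ samples entering $\hat r(t)$, listed with repetition, have a covariance matrix of norm at most $C$. After diagonalization, the real and imaginary parts of $\hat r(t)-r_\Phi(t)$ are sums of at most $2JN'$ independent centered exponential variables, with weights of modulus at most $C/(JN')$. Bernstein's inequality and a union bound over the $O(K\log(JK))$ lags give
$$\max_t|\hat r(t)-r_\Phi(t)|\le\zeta_0:=C\sqrt{\frac{\log(JK)}{JK}}\tag{12}$$
with probability at least $1-(JK)^{-2}$.

Restrict the nominal pitch, and the relative positions of the mass within the bands, to grids of spacing $(JK)^{-4}$. Every member of $\mathcal A$ has a gridded version in $\mathcal A$ whose covariances at the lags in use differ by at most $\zeta_0$. Let $\hat\Psi$ be a gridded spectrum minimizing the largest real or imaginary discrepancy from $\hat r$. This is one linear program per nominal pitch.

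On the event (12), the covariances of $\hat\Psi$ and $\Phi$ differ by at most $4\zeta_0$, which lies in $[e^{-c_0K},\delta^2]$ for $K\ge K_0$. Prop. 3(i), applied with $n'$, gives the bound for $\hat\omega=\omega_0(\hat\Psi)$. Outside this event, the error is at most $\omega_{\min}$, which adds at most $1/(JK)$ to the normalized risk.

*Lower bound.* We use the two-point method [16, Ch. 2]: if two laws have Kullback–Leibler divergence at most one, every estimator has, under one of them, expected error at least a fixed fraction of the difference between the targets.

For the second term, take nominal pitch $\omega_{\min}$. Place powers $(1\pm\tau)/K$ at the upper edge, and $(1\mp\tau)/K$ at the lower edge, of every band. By (1), the pitches are
$$\omega_{\min}\Big(1\pm\frac{3\tau\delta}{2K+1}\Big).$$
Even if all $2JK$ Gaussian amplitudes were observed, the divergence would be at most $CJK\tau^2$. Taking $\tau=c/\sqrt{JK}$ gives the term $\delta/\sqrt{JK}$.

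If $n>K$, then $E_n\le2\delta e^{-K}\le2\delta/\sqrt{JK}$ for $c_0\le1$, and we are done. Otherwise, $N\le AK(K+1)$, and we use $\Phi_\pm$ from Prop. 3(ii). Let $\Sigma_\pm$ be the covariance matrices of a frame, and let $z_j$ be the eigenvalues of $\Sigma_-^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_-^{-1/2}$. Then $\sum_jz_j^2\le\sigma^{-4}N^2e^{-4c_0K}$. For large $K$, the divergence is therefore
$$J\sum_j\big(z_j-\log(1+z_j)\big)\le J\sum_jz_j^2\le N^2e^{-c_0K}\le1,$$
which gives the term $E_n$. ∎

### E. Proof of Proposition 5

Take nominal pitch $\omega_{\min}$. Give each band power $1/K$, distributed in $\theta$ according to the measure $\mu$ with mass $1/3$ at $2\pi\delta$ and $2/3$ at $-\pi\delta$. As $\mu$ has mean zero, $\omega_0(\Phi)=\omega_{\min}$.

Put $\omega=\omega_{\min}(1+v/(2\pi K))$. Apart from a constant due to the noise, the criterion divided by $N^2$ is
$$\sum_{\ell=1}^K\int\frac{\sin^2(N(\nu-\ell\omega)/2)}{N^2\sin^2((\nu-\ell\omega)/2)}\,d\Phi(\nu).$$
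On band $k$, $T_{\max}(\nu-\ell\omega)=\theta+2\pi(k-\ell)-\ell v/K$. For bounded $v$, the integrand is thus $O((1+|k-\ell|)^{-2})$. By dominated convergence and Poisson summation, the sum converges locally uniformly to $H(v)/P$, where
$$H(v)=\sum_{|j|<P}\Big(1-\frac{|j|}P\Big)\int_0^1\!\!\int\cos\big(j(\theta-xv)\big)\,d\mu(\theta)\,dx.$$
Any finite limit point of the maximizers is therefore a stationary point of $H$.

For $1\le j<P\le1/(2\delta)$,
$$\int\sin j\theta\,d\mu=-\tfrac23\sin(\pi j\delta)\big(1-\cos(\pi j\delta)\big)\le-cj^3\delta^3.$$
With sums over $1\le j<P$, it follows that
$$|H'(0)|\ge c\delta^3\sum_jj^4(1-j/P),\qquad|H''|\le\sum_jj^2(1-j/P).$$
The ratio of the two sums is at least $cP^2$. Hence, $H$ has no stationary point with $|v|<cP^2\delta^3$. ∎
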